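\documentclass[12pt]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ff}{\varphi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Schwinger-Dyson Equations: One Matrix and Several}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{free probability, multi-matrix models, Schwinger-Dyson equation, fluctuations, universality}
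\subjclass[2020]{60B20, 46L54}
\maketitle

\section{Introduction}

This note asks how much the fluctuations of a unitarily invariant matrix model remember of its potential. For one matrix they remember very little \cite{AJM,J}. Mingo and Speicher \cite{MS} put this universality into algebraic form, by showing that a single covariance, diagonal in the Chebyshev polynomials, solves the Schwinger-Dyson equations for all suitably normalized potentials. They had been looking for a version with several matrices, and came to expect that there is none. We will complete their theorem for one matrix and prove this expectation in a strong form.

For one matrix we find all solutions of the equations, with no normalization, one-cut or positivity assumption, and we determine which of them share their covariance (Theorem \ref{thm:one}).

Our main results concern two or more matrices. The potential is an arbitrary polynomial, not assumed to be convex or close to a quadratic one, but we require the first order part of a solution to be the distribution of bounded selfadjoint operators. Then universality fails between \emph{any} two different models: the covariance determines both the first order distribution and the potential, even if it is only known up to finite rank (Theorem \ref{thm:main}). For positive covariances we show in addition that the Gaussian fluctuations of different models are mutually singular, and how the first order distribution is read off from the second order one. This rests on a part of the Chebyshev formula of \cite{MS} which does extend to any number of matrices, as an asymptotic lower bound with the same constant (Theorem \ref{thm:growth}).

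\section{Notations and Prerequisites}

\subsection{Non-commutative polynomials and their derivatives}
Let $\cA=\CC\langle x_1,\dots,x_d\rangle$, with the involution $x_i^*=x_i$. We write $a\equiv b$ if $a-b$ is a sum of commutators. The non-commutative and the cyclic derivatives act on a monomial $p$ by
\[
\partial_ip=\sum_{p=ax_ib}a\otimes b,\qquad D_ip=\sum_{p=ax_ib}ba .
\]
Each $D_i$ vanishes on commutators, and $\sum_ix_iD_ip\equiv np$ if $p$ is homogeneous of degree $n$. So two polynomials have the same cyclic derivatives exactly if they differ by a constant and a sum of commutators. As potentials, two such polynomials will be identified. For a polynomial $f$ in $x_1$ alone, $D_1f$ is the usual derivative $f'$.

\subsection{Chebyshev polynomials}
For $t=2\cos\theta$, $0\le\theta\le\pi$, and $n\ge1$ we put
\[
C_n(t)=2\cos n\theta,\qquad S_{n-1}(t)=\frac{\sin n\theta}{\sin\theta},
\]
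\[
P_n(t)=(4-t^2)S_{n-1}(t)=2\sqrt{4-t^2}\,\sin n\theta .
\]
These polynomials satisfy $C_n'=nS_{n-1}$, $P_n'=-nC_n-tS_{n-1}$ and
\begin{equation}\label{eq:cheb}
P_nC_n'=n(2-C_{2n}).
\end{equation}
On $[-2,2]$ we have $|C_n|\le2$, $|P_n|\le4$ and $|P_n'|\le4n$. We will use the Riemann-Lebesgue lemma in the variable $\theta$: for $u\in L^1[-2,2]$ the integrals $\int u(t)e^{\pm in\theta(t)}dt$ tend to $0$.

\subsection{Second order spaces and positivity}
As in \cite{MSS,MS}, we call $(\cA,\ff_1,\ff_2)$ a \emph{non-commutative probability space of second order} if $\ff_1$ is a trace on $\cA$ with $\ff_1(1)=1$, and $\ff_2$ is a symmetric bilinear form on $\cA$ which vanishes when one argument is a constant or a commutator. No positivity is included in this notion.

We say that $\ff_1$ is a \emph{law} if it is the joint distribution of $d$ bounded selfadjoint operators in a tracial $W^*$-probability space. In that case $\|a\|$ denotes the norm of $a$ evaluated at these operators. We say that $\ff_2$ is \emph{positive} if
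\[
\var(a):=\ff_2(a,a^*)\ge0\qquad(a\in\cA).
\]
Then $\var(a^*)=\var(a)$, and $|\ff_2(a,b)|^2\le\var(a)\var(b)$ by the Cauchy-Schwarz inequality.

\section{Schwinger-Dyson equations and universality classes}

The ensembles behind our equations are $d$-tuples $A=(A_1,\dots,A_d)$ of Hermitian $N\times N$ matrices with distribution
\begin{equation}\label{eq:ensemble}
Z_N^{-1}\exp\{-N\Tr V(A)\}\,dA_1\cdots dA_d .
\end{equation}
Suppose that $N^{-1}E[\Tr p(A)]\to\ff_1(p)$, that the covariance of $\Tr p(A)$ and $\Tr q(A)$ tends to $\ff_2(p,q)$, and that the third cumulants of traces are $o(N)$. Then $\ff_2$ is positive, and integration by parts leads to the equations below. This is the case, with $\ff_1$ a law, for the small convex perturbations of the Gaussian potential studied by Guionnet and Maurel-Segala \cite{GM}. We will not discuss convergence. Our results are statements about solutions of the equations, wherever these come from.

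\begin{definition}
Let $(\cA,\ff_1,\ff_2)$ be a non-commutative probability space of second order and $V\in\cA$. Put $\xi_i:=D_iV$ and
\[
\delta_ip:=\xi_ip-[\ff_1\otimes\id+\id\otimes\ff_1](\partial_ip).
\]
We call $(V,\ff_1,\ff_2)$ a \emph{solution} if the \emph{Schwinger-Dyson equations} of first and second order,
\begin{align}
\ff_1(\xi_ip)&=\ff_1\otimes\ff_1(\partial_ip),\label{SD1}\\
\ff_2(\delta_ip,q)&=\ff_1(pD_iq),\label{SD2}
\end{align}
hold for all $p,q\in\cA$ and all $i$. The \emph{universality class} $\cU(\ff_2)$ is the set of all pairs $(V,\ff_1)$ for which $(V,\ff_1,\ff_2)$ is a solution.
\end{definition}

In this language the theorem of \cite[Section 3]{MS} says the following. If $d=1$ and $\ff_2(C_n,C_m)=n\delta_{nm}$, then $\cU(\ff_2)$ contains all pairs given by
\begin{equation}\label{eq:MS}
V'=\sum_{n\ge1}\alpha_nC_n,\qquad \ff_1(S_n)=\alpha_{n+1},\qquad\alpha_1=1 .
\end{equation}
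Here $\ff_1$ depends linearly on $V$, although \eqref{SD1} is quadratic in $\ff_1$. This has a general reason.

\begin{proposition}\label{prop:linear}
For every $d\ge1$ the equations \eqref{SD2} imply the equations \eqref{SD1}. Consequently every non-empty universality class is an affine space.
\end{proposition}

The calculation behind this is an instance of the commutation relations between loop equations, familiar for one matrix from the Virasoro constraints; compare \cite{AJM}.

\begin{proof}
Let $T$ be the derivation of $\cA$ with $Tx_1=1$ and $Tx_j=0$ for $j>1$. On monomials one checks that
\[
Ta\equiv D_1a,\qquad \partial_iT=(T\otimes\id+\id\otimes T)\partial_i,\qquad D_iT=TD_i .
\]
In particular $D_i\xi_1=D_iTV=T\xi_i$. Since $\xi_1=\delta_11$, we can evaluate $\ff_2(\xi_1,\delta_iq)$ by applying \eqref{SD2} in either argument, and get
\[
\ff_1(T\delta_iq)=\ff_1(q\,T\xi_i).
\]
On the other hand, the definition of $\delta_i$ gives
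\[
\ff_1(T\delta_iq)=\ff_1(q\,T\xi_i)+\ff_1(\xi_i\,Tq)-\ff_1\otimes\ff_1(\partial_iTq).
\]
Thus \eqref{SD1} holds for $p=Tq$. Every $p$ is of this form, with $q$ the finite sum $\sum_{k\ge0}(-1)^kx_1^{k+1}T^kp/(k+1)!$. Finally, for fixed $\ff_2$ the equations \eqref{SD2} are linear in the pair $(V,\ff_1)$.
\end{proof}

\section{One-matrix models}

Let $d=1$ and $x=x_1$. We work with formal series, in the field $\cL=\CC((z^{-1}))$ and in the integral domain $\cR=\CC[[z^{-1},w^{-1}]][z,w]$. The exponents occurring in an element of $\cR$ are bounded from above, so the substitution $w=z$ is a homomorphism $\cR\to\cL$. Put
\[
G(z)=\sum_{k\ge0}\frac{\ff_1(x^k)}{z^{k+1}},\qquad
G_2(z,w)=\sum_{k,l\ge1}\frac{\ff_2(x^k,x^l)}{z^{k+1}w^{l+1}} .
\]
A pair $(V,\ff_1)$ is the same thing as a series $y=V'-2G\in\cL$ whose coefficient of $z^{-1}$ is $-2$.

\begin{definition}
A symmetric polynomial $F(z,w)$, of degree $m$ in each variable, is \emph{admissible} if the coefficient of $z^mw^m$ is $1$, no non-constant polynomial in $z$ alone divides $F$, and $\sigma(z):=F(z,z)$ is not the square of a polynomial. We write $\sqrt\sigma=z^m+\cdots$ for the square root in $\cL$.
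\end{definition}

\begin{theorem}\label{thm:one}
Let $d=1$.
\begin{enumerate}
\item[(i)] The formula
\begin{equation}\label{eq:G2}
G_2(z,w)=\frac1{2(z-w)^2}\left(\frac{F(z,w)}{\sqrt{\sigma(z)}\sqrt{\sigma(w)}}-1\right)
\end{equation}
gives a bijection between the admissible $F$ and the $\ff_2$ with non-empty universality class.
\item[(ii)] The class belonging to $F$ consists exactly of the pairs with $V'-2G=M\sqrt\sigma$, where $M$ is a polynomial such that $M\sqrt\sigma$ has coefficient $-2$ at $z^{-1}$. In particular, it is infinite-dimensional.
\item[(iii)] The forms belonging to $F$ and $\tilde F$ differ by a form of finite rank if and only if $\sigma/\tilde\sigma$ is the square of a rational function.
\end{enumerate}
\end{theorem}

The theorem of Mingo and Speicher is the existence statement for $F=zw-4$. Indeed, write $z=u+u^{-1}$ with $u=z+\cdots\in\cL$. Then
\[
S_{n-1}(z)\sqrt{z^2-4}=C_n(z)-2u^{-n},\qquad \frac1{z-x}=\sum_{n\ge0}S_n(x)u^{-n-1},
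\]
so that $M=\sum\alpha_nS_{n-1}$ gives \eqref{eq:MS}. By (ii) this class has no other members.

Formulas of the type \eqref{eq:G2} are well known, and so is the ansatz $V'-2G=M\sqrt\sigma$. For one cut see Ambj\o rn, Jurkiewicz and Makeenko \cite{AJM}. The universality classes with several cuts were found by Akemann \cite{Ak}. What the theorem adds is that the list is complete, without any hypothesis on the analytic structure of a solution. It is also the point of comparison for the next section.

\begin{proof}
Insert $p=(z-x)^{-1}$ and $q=(w-x)^{-1}$ into \eqref{SD2}. As $\partial p=p\otimes p$, the second order equations become
\[
[V'(z)G_2(z,w)]_--2G(z)G_2(z,w)=\frac{\partial}{\partial w}\frac{G(z)-G(w)}{z-w},
\]
where $[\,\cdot\,]_-$ keeps the negative powers of $z$. With $y=V'-2G$ this says that $[E]_-=0$ for
\[
E:=y(z)G_2(z,w)+\frac12\frac{\partial}{\partial w}\frac{y(z)-y(w)}{z-w}\in\cR .
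\]
For any $H\in\cR$ we have $[H]_-=0$ if and only if $[(z-w)H]_-=0$. For if $[H]_-=\sum_{k\ge1}h_k(w)z^{-k}$, the second condition means $h_{k+1}=wh_k$, and this forces $h_1=0$ because the exponents of $w$ are bounded from above. Now put $B:=1+2(z-w)^2G_2$. Then
\[
2(z-w)^2E=y(z)B(z,w)-y(w)-(z-w)y'(w).
\]
Together with Proposition \ref{prop:linear}, this shows that $(V,\ff_1)\in\cU(\ff_2)$ if and only if $y$ belongs to the $\CC[z]$-module
\[
I:=\{y\in\cL:[y(z)B(z,w)]_-=0\}.
\]

Since $(z-w)^2z^{-2}w^{-2}=(z^{-1}-w^{-1})^2$, the series $B$ lies in $\CC[[z^{-1},w^{-1}]]$, is symmetric, and satisfies $B(z,z)=1$. Conversely, for any $B$ with these three properties $B-1$ is divisible by $z^{-1}-w^{-1}$, and by symmetry also by its square. Hence such a $B$ comes from exactly one $\ff_2$.

Let $F$ be admissible. By the last remark, \eqref{eq:G2} defines a $\ff_2$. Write $F=\sum_jf_j(z)w^j$. For $M\in\cL$ we have $M\sqrt\sigma\in I$ if and only if all $Mf_j$ are polynomials. The $f_j$ have no common factor, so this means $M\in\CC[z]$. Thus $I=\CC[z]\sqrt\sigma$. As $\sqrt\sigma$ is not a polynomial, the coefficient of $z^{-1}$ is a non-zero linear functional on $I$, and (ii) follows. Moreover, $\ff_2$ determines $B$ and $I$, hence $\sqrt\sigma$ and $F$.

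Suppose next that $\cU(\ff_2)$ is non-empty, so that $I\ne0$. Multiplication by a non-zero coefficient of $B$, regarded as a series in $w^{-1}$, embeds $I$ into $\CC[z]$. Therefore $I=\CC[z]y_0$ for some $y_0=z^m+\cdots$. The series $F:=y_0(z)y_0(w)B(z,w)$ contains no negative powers of $z$, and by symmetry none of $w$. So it is a symmetric polynomial of degree $m$ in each variable, with coefficient $1$ at $z^mw^m$ and with $F(z,z)=y_0^2$. If a polynomial $r(z)$ divides $F$, then $y_0/r\in I$, so $r$ is constant. Since $I$ contains a series with coefficient $-2$ at $z^{-1}$, the series $y_0$ is not a polynomial. Hence $F$ is admissible, and (i) is proved.

For (iii), note that a form has finite rank exactly if its generating series lies in $\cL\otimes_\CC\cL\subset\cR$. If $\sigma/\tilde\sigma$ is a square, choose non-zero polynomials $r,\tilde r$ with $r\sqrt\sigma=\tilde r\sqrt{\tilde\sigma}=:y$. The polynomial $r(z)r(w)F-\tilde r(z)\tilde r(w)\tilde F$ is symmetric and vanishes for $z=w$, so it is divisible by $(z-w)^2$. Thus $G_2-\tilde G_2$ is a polynomial divided by $y(z)y(w)$, and has finite rank.

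If $\sigma/\tilde\sigma$ is not a square, there is a $\CC(z)$-linear map $\ell:\cL\to\CC(z)$ with $\ell(1/\sqrt\sigma)=1$ and $\ell(1/\sqrt{\tilde\sigma})=0$. Were $G_2-\tilde G_2$ in $\cL\otimes_\CC\cL$, we could apply $\ell\otimes\ell$ to $B-\tilde B=2(z-w)^2(G_2-\tilde G_2)$ and would find $F\in(z-w)^2\,\CC(z)\otimes\CC(w)$. Setting $w=z$ would give $\sigma=0$, which is false.
\end{proof}

\section{Several-matrix models}

For one matrix, every non-empty class contains infinitely many potentials. With a second matrix the situation is reversed.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $(V,\ff_1,\ff_2)$ and $(W,\psi_1,\psi_2)$ be solutions such that $\ff_1$ and $\psi_1$ are laws. Assume that $(V,\ff_1)\ne(W,\psi_1)$.
\begin{enumerate}
\item[(i)] The form $\ff_2-\psi_2$ has infinite rank. In particular, a universality class contains at most one pair $(V,\ff_1)$ in which $\ff_1$ is a law.
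\item[(ii)] If $\ff_2$ and $\psi_2$ are positive, then there are selfadjoint $a_n\in\cA$, of degree at most $n+O(1)$, with
\[
\sup_n\psi_2(a_n,a_n)<\infty,\qquad \liminf_{n\to\infty}\frac1n\ff_2(a_n,a_n)>0 .
\]
The centered Gaussian families, indexed by the selfadjoint polynomials, with covariances $\ff_2$ and $\psi_2$ have mutually singular distributions.
\end{enumerate}
\end{theorem}

The next theorem tells where in $\ff_2$ the first order distribution is to be found. Rescaling $x_1$ by a positive constant takes solutions to solutions. So we may, and from now on will, assume that $\|x_1\|\le2$ for the laws under consideration. Polynomials in one variable, such as $C_n$, are always evaluated at $x_1$. Let $\mu$ be the distribution of $x_1$ under $\ff_1$. For $c\in\cA$ let $\gamma_c\in L^\infty(\mu)$ be the conditional expectation of $c$ given $x_1$, so that $\ff_1(cf)=\int\gamma_cf\,d\mu$ for all polynomials $f$ in $x_1$.

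\begin{theorem}\label{thm:growth}
Let $(V,\ff_1,\ff_2)$ be a solution such that $\ff_1$ is a law with $\|x_1\|\le2$ and $\ff_2$ is positive.
\begin{enumerate}
\item[(i)] For every $d\ge1$ the measure $\mu$ has a density $\rho$, and for all $c\in\cA$
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac{\var(cC_n)}{n}\ \ge\ \int_{\{\rho>0\}}\frac{|\gamma_c(t)|^2}{\pi\sqrt{4-t^2}}\,dt .
\end{equation}
\item[(ii)] If $d\ge2$, then for $b\in\cA$ and $\lambda\in\CC$ we have $\ff_1(b)=\lambda$ if and only if there is a polynomial $c\equiv b-\lambda$ with $\sup_n\var(cC_n)<\infty$.
\end{enumerate}
\end{theorem}

If $\rho>0$ almost everywhere on $[-2,2]$, then \eqref{eq:lower} with $c=1$ reads
\[
\ff_2(C_n,C_n)\ge n-o(n),
\]
whatever the potential and the number of matrices. The one-matrix value $\ff_2(C_n,C_n)=n$ shows that the constant cannot be improved. We do not claim equality in \eqref{eq:lower} in general. Note that the condition in (ii) involves $\ff_2$ only.

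The closest earlier result we know is due to Mingo, \'Sniady and Speicher \cite{MSS}. They used second order freeness to show that the mixed fluctuations of independent unitarily invariant matrices depend on the potentials. This rules out one formula valid for all models, but it leaves room for smaller universality classes, like those of Theorem \ref{thm:one}, and it does not cover interacting matrices. Theorem \ref{thm:main} shows that among laws there is no class with even two members. Close to independent matrices much more is known about the ensembles \eqref{eq:ensemble} themselves: see \cite{GM} for the central limit theorem, \cite{FG} for the universality of \emph{local} eigenvalue statistics, and \cite{JNP} for asymptotic expansions. Those works go from the potential to the statistics, whereas we go in the opposite direction.

The last sentence of Theorem \ref{thm:main}(i) also has an operator algebraic explanation. By Proposition \ref{prop:linear}, the average $\tau$ of two laws in one class satisfies \eqref{SD1} for the average potential, and so has finite free Fisher information. Dabrowski \cite{D} proved that $d\ge2$ bounded selfadjoint variables with finite free Fisher information generate a factor. Both laws are dominated by $2\tau$, hence extend to normal tracial states on this factor, and so they coincide. The proofs below do not use this theorem, but the idea of differentiating a commutator with a generator, which we use in Lemma \ref{lem:comm}, appears in \cite{D}. We do not know whether the assumption that $\ff_1$ and $\psi_1$ are laws can be removed.

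We start with two known consequences of the first order equations. The argument for the first is that of Mai, Speicher and Weber \cite{MSW}; for a stronger form of the second see \cite[Chapter 8]{MSbook}.

\begin{lemma}\label{lem:first}
Let $\ff_1$ be a law which satisfies \eqref{SD1}. Then $\ff_1$ determines $V$, and the $\xi_i$ are selfadjoint. Moreover, $\mu$ has a density $\rho\in L^2(\RR)$.
\end{lemma}

\begin{proof}
Let $J$ be the ideal of all $a\in\cA$ with $\ff_1(ab)=0$ for all $b$. For $a\in J$, equation \eqref{SD1} with $p=ab$ gives
\[
0=\ff_1\bigl([\ff_1\otimes\id](\partial_ia)\cdot b\bigr),
\]
so $[\ff_1\otimes\id](\partial_ia)\in J$. If $a$ has degree $m\ge1$ and $x_i$ is the first letter of one of its monomials of degree $m$, then this element is non-zero of degree $m-1$. As $J$ contains no non-zero constant, $J=0$. Hence \eqref{SD1} determines the $\xi_i$. Taking complex conjugates shows that $\xi_i^*$ satisfies \eqref{SD1} as well, so $\xi_i^*=\xi_i$.

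Let $G(z)=\int(z-t)^{-1}d\mu(t)$ for $\im z>0$. Approximating $(z-t)^{-1}$ by polynomials in $C^1[-2,2]$, we get from \eqref{SD1} that $G(z)^2=\ff_1(\xi_1(z-x_1)^{-1})$. The operator $-\im(z-x_1)^{-1}$ is positive, so taking imaginary parts yields
\[
2|\re G|\,|\im G|\le\|\xi_1\|\,|\im G| .
\]
Thus $|\re G|\le\|\xi_1\|/2$. Since also $|G(z)|\le(|z|-2)^{-1}$ for $|z|>2$, the functions $\re G(\cdot+i\varepsilon)$, $\varepsilon>0$, are bounded in $L^2(\RR)$. By Cauchy's theorem $\int G(t+i\varepsilon)^2dt=0$, so $\im G(\cdot+i\varepsilon)$ has the same $L^2$-norm as $\re G(\cdot+i\varepsilon)$. The Poisson integrals of $\mu$ are therefore bounded in $L^2$, and a weak limit point is a density for $\mu$.
\end{proof}

In the following, $f$ and $g$ are polynomials in $x_1$, and $|f|_\infty$ is the supremum of $|f|$ on $[-2,2]$. The constants in $O(\cdot)$ may depend on the solutions and on fixed polynomials such as $b$ and $c$, but not on $f$ and $g$.

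If $\partial_1c=\sum_jc_j'\otimes c_j''$, then traciality and the fact that $f$ commutes with $x_1$ give
\begin{equation}\label{eq:leibniz}
\begin{aligned}
\ff_1(fD_1(cg))&=\ff_1(cfg')+\sum_j\ff_1(fc_j''gc_j')\\
&=\ff_1(cfg')+O(|f|_\infty|g|_\infty).
\end{aligned}
\end{equation}
Take $f=hP_n$ and $g=kC_n$, with fixed polynomials $h,k$ in $x_1$. By \eqref{eq:cheb} we have $fg'=nhk(2-C_{2n})+hk'P_nC_n$. The last term is bounded on $[-2,2]$, and $\int\gamma_chkC_{2n}\rho\,dt\to0$ by the Riemann-Lebesgue lemma. Hence, for every law satisfying \eqref{SD1},
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac1n\ff_1\bigl(hP_n\,D_1(ckC_n)\bigr)=2\ff_1(chk).
\end{equation}

The second variable enters through the next lemma. Its point is that $\delta_2$ does not differentiate $g$.

\begin{lemma}\label{lem:comm}
Let $d\ge2$, and let $(V,\ff_1,\ff_2)$ be a solution in which $\ff_1$ is a law. For $b\in\cA$ put
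\[
\hat b:=\xi_2b-[\ff_1\otimes\id](\partial_2b),\qquad b^\circ:=b-\ff_1(b)+[\hat b,x_2].
\]
Then for all polynomials $g$ in $x_1$
\begin{equation}\label{eq:comm}
\delta_2\bigl(b[x_2,g]\bigr)\equiv b^\circ g-r_g,
\end{equation}
where $r_g$ is a linear combination of finitely many fixed polynomials with coefficients $O(|g|_\infty)$. If $\ff_2$ is positive, then $\var(b^\circ g)=O(|g|_\infty^2)$.
\end{lemma}

\begin{proof}
Write $\partial_2b=\sum_jb_j'\otimes b_j''$ and $q=b[x_2,g]=bx_2g-bgx_2$. Since $\partial_2g=0$,
\[
\partial_2q=\sum_jb_j'\otimes b_j''[x_2,g]+b\otimes g-bg\otimes1 .
\]
Therefore $\delta_2q=\hat b[x_2,g]-\ff_1(b)g+bg-r_g$, with
\[
r_g=\sum_j\ff_1\bigl(b_j''[x_2,g]\bigr)b_j'+\ff_1(g)b-\ff_1(bg).
\]
This $r_g$ has the stated form, and $\hat b[x_2,g]\equiv[\hat b,x_2]g$. So we have \eqref{eq:comm}.

Now \eqref{SD2} gives
\[
\var(b^\circ g)=\ff_1\bigl(q\,D_2((b^\circ g)^*)\bigr)+\ff_2\bigl(r_g,(b^\circ g)^*\bigr).
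\]
Here $D_2((b^\circ g)^*)$ is a finite sum of terms $ug^*v$ with fixed $u,v\in\cA$, so the first summand is $O(|g|_\infty^2)$. For positive $\ff_2$ the second one is $O(|g|_\infty)\var(b^\circ g)^{1/2}$, by the Cauchy-Schwarz inequality. This implies the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
The density exists by Lemma \ref{lem:first}. For \eqref{eq:lower} we argue as for the Cram\'er-Rao inequality, and test $cC_n$ against elements $\delta_1f$. Their variance can be calculated from the equations; compare \cite{GM}.

Write $\Delta f(s,t)=(f(s)-f(t))/(s-t)$. We have $\delta_1f=\xi_1f-2\tilde f$, where $\tilde f$ is the polynomial $\tilde f(s)=\int\Delta f(s,t)\,d\mu(t)$. Put $g=f^*$. As $\xi_1$ is selfadjoint, $(\delta_1f)^*\equiv\delta_1g$. By \eqref{SD2} and \eqref{eq:leibniz},
\[
\var(\delta_1f)=\ff_1(fD_1\delta_1g)=\ff_1(\xi_1fg')-2\int f\tilde g'\,d\mu+O(|f|_\infty^2).
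\]
The first term is $\iint\Delta(fg')\,d\mu\,d\mu$, by \eqref{SD1}. Since $\Delta g$ is symmetric, $2\int f\tilde g'\,d\mu$ is the integral against $\mu\otimes\mu$ of
\[
f(s)\frac{\partial\Delta g}{\partial s}+f(t)\frac{\partial\Delta g}{\partial t}
=\Delta(fg')-\Delta f\,\Delta g .
\]
Hence
\begin{equation}\label{eq:vardelta}
\var(\delta_1f)=\iint|\Delta f(s,t)|^2\rho(s)\rho(t)\,ds\,dt+O(|f|_\infty^2).
\end{equation}

Fix a polynomial $h$ in $x_1$ and let $f_n=hP_n$. We claim that
\begin{equation}\label{eq:varlimit}
\lim_{n\to\infty}\frac1n\var(\delta_1f_n)=4\pi\int|h(s)|^2\sqrt{4-s^2}\,\rho(s)^2\,ds .
\end{equation}
With $t=s+v/n$, the double integral in \eqref{eq:vardelta} becomes $n\int_\RR J_n(v)\,dv$, where
\[
J_n(v)=\int\frac{|f_n(s+v/n)-f_n(s)|^2}{v^2}\,\rho(s)\rho(s+v/n)\,ds .
\]
Only points with $s$ and $s+v/n$ in $[-2,2]$ contribute. There the fraction is at most $K\min(1,v^{-2})$, with $K$ independent of $n$, because $f_n=O(1)$ and $f_n'=O(n)$. Thus $J_n(v)\le K\min(1,v^{-2})\|\rho\|_2^2$.

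For fixed $v\ne0$ we have $\rho\cdot\rho(\cdot+v/n)\to\rho^2$ in $L^1$. For $|s|<2$ put $\beta=v/\sqrt{4-s^2}$. Then $n\theta(s+v/n)=n\theta(s)-\beta+o(1)$, and so
\begin{multline*}
|f_n(s+v/n)-f_n(s)|^2\\
=16|h(s)|^2(4-s^2)\sin^2(\beta/2)\cos^2\bigl(n\theta(s)-\beta/2\bigr)+o(1).
\end{multline*}
By dominated convergence and the Riemann-Lebesgue lemma,
\[
J_n(v)\to8\int|h(s)|^2(4-s^2)\frac{\sin^2(\beta/2)}{v^2}\,\rho(s)^2\,ds .
\]
We integrate over $v$, using dominated convergence again and the formula $\int_\RR v^{-2}\sin^2(av)\,dv=\pi a$ for $a>0$. This gives \eqref{eq:varlimit}.

Let $\Lambda$ be the left hand side of \eqref{eq:lower}, which we may assume to be finite. By \eqref{SD2} and \eqref{eq:limit}, $\ff_2(\delta_1f_n,cC_n)/n$ tends to $2\int h\gamma_c\rho\,dt$. So the Cauchy-Schwarz inequality and \eqref{eq:varlimit} yield
\[
\Bigl|\int h\gamma_c\rho\,dt\Bigr|^2\le\pi\Lambda\int|h|^2\,d\nu,\qquad d\nu:=\sqrt{4-t^2}\,\rho(t)^2\,dt .
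\]
The integral on the left is $\int hH\,d\nu$, where $H=\gamma_c/(\rho\sqrt{4-t^2})$ on $\{\rho>0\}$. As $\gamma_c$ is bounded, $H\in L^2(\nu)$. The measure $\nu$ is finite and compactly supported, so polynomials are dense in $L^2(\nu)$. We conclude that $\int|H|^2d\nu\le\pi\Lambda$, which is \eqref{eq:lower}.

Now consider (ii). If $\lambda=\ff_1(b)$, then $c=b^\circ$ has the required properties, by Lemma \ref{lem:comm}. Conversely, let $c\equiv b-\lambda$ and let $\var(cC_n)$ be bounded. Then $\gamma_c=0$ $\mu$-almost everywhere by \eqref{eq:lower}, and so $\ff_1(b)-\lambda=\ff_1(c)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We rescale $x_1$ so that its norm is at most $2$ for both laws. By Lemma \ref{lem:first} the two laws are different, so there is a $b\in\cA$ with $\ff_1(b)\ne\psi_1(b)$. Let $c=b^\circ$ and $r_g$ be as in Lemma \ref{lem:comm}, formed with respect to the \emph{second} solution. Then
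\begin{equation}\label{eq:nonzero}
\ff_1(c)=\ff_1(b)-\psi_1(b)\ne0 .
\end{equation}
The symbols $\xi_1$, $\rho$ and $\gamma_c$ will refer to the first solution, and we write $\delta_i^\ff$ and $\delta_i^\psi$ for the maps of the two solutions.

Consider first (i). Put $q_g=b[x_2,g]$ and
\[
K(f,g):=(\ff_2-\psi_2)\bigl(\delta_1^\ff f,\delta_2^\psi q_g\bigr).
\]
We apply \eqref{SD2} to $\ff_2$ in the first argument and to $\psi_2$ in the second one:
\[
K(f,g)=\ff_1\bigl(fD_1\delta_2^\psi q_g\bigr)-\psi_1\bigl(q_gD_2\delta_1^\ff f\bigr).
\]
Since $D_2$ vanishes on polynomials in $x_1$, we have $D_2\delta_1^\ff f=D_2(\xi_1f)$, and this is a finite sum of terms $ufv$ with fixed $u,v\in\cA$. So the second term is $O(|f|_\infty|g|_\infty)$. The same bound holds for $\ff_1(fD_1r_g)$. By \eqref{eq:comm} we are left with
\[
K(f,g)=\ff_1(fD_1(cg))+O(|f|_\infty|g|_\infty),
\]
and \eqref{eq:limit} shows that for all polynomials $h,k$ in $x_1$
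\[
\lim_{n\to\infty}\frac1nK(hP_n,kC_n)=2\int hk\,\gamma_c\rho\,dt .
\]
Suppose that $\ff_2-\psi_2$ has finite rank $m$. Then each of the forms $(h,k)\mapsto K(hP_n,kC_n)/n$ has rank at most $m$. So has their limit, since the vanishing of minors passes to limits. Hence there is a polynomial $h\ne0$ with $\int hk\gamma_c\rho\,dt=0$ for all $k$. By the Weierstrass theorem $h\gamma_c\rho=0$ almost everywhere, and thus $\gamma_c\rho=0$ almost everywhere. This contradicts \eqref{eq:nonzero}.

Now consider (ii). By Lemma \ref{lem:comm}, the variance of $cC_n$ with respect to $\psi_2$ is bounded. By \eqref{eq:nonzero} the right hand side of \eqref{eq:lower} is positive, so the variance with respect to $\ff_2$ grows at least linearly. For both forms, the variance of $cC_n$ is the sum of the variances of its real and imaginary parts. We take for $a_n$ the part which has the larger variance with respect to $\ff_2$.

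Finally, let $Z(a)$ denote the member of the Gaussian family with index $a$. The probability of the event $\{|Z(a_n)|\le n^{1/4}\}$ tends to $1$ for the covariance $\psi_2$ and to $0$ for the covariance $\ff_2$. The two distributions are therefore at maximal total variation distance, that is, they are mutually singular.
\end{proof}

\end{document}
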